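# On Cournot-Nash-Walras equilibria and the recovery of firms from aggregate data

Claude

*Autonomous unpublished manuscript*

**Abstract** In a Cournot-Nash-Walras (CNW) equilibrium, firms compete in quantities and trade a rare resource. We ask whether the individual firms can be recovered from the response of two aggregates, the resource price and the overall production, to small policy changes. We work locally, at an interior equilibrium with distinct productions, with known demand and exact observations. Suppose that the data are smooth, the inverse demand has positive curvature and the marginal resource requirements are not all equal. We prove that, for generic costs, varying the amount of the resource and a unit tax determines the number of firms and the production, marginal cost function and marginal technology of each. Under mild nondegeneracy conditions this fails if the tax is dropped, if demand is affine, or if all firms share one linear technology. With an ad valorem tax as a third instrument, $C^2$ data suffice and genericity is replaced by an explicit condition: no $d\ge2$ marginal cost curves, resource costs included, lie on one algebraic curve of degree at most $d$.

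**Keywords** Cournot-Nash-Walras equilibrium · Inverse problem · Identification · Web geometry

## 1 Introduction and preliminaries

Outrata, Ferris, Červinka and Outrata [14], following Flåm [8], studied oligopolies whose firms need a rare, transferable resource such as fish quotas or emission permits. They showed how the authority in charge of the resource can compute the resulting CNW equilibrium, and they proved its stability under perturbations. The computation needs the costs and technologies of all firms, which are usually private. The price of the resource and the overall production, on the other hand, are public.

This paper treats the inverse problem. The authority varies the available amount of the resource, possibly together with a tax, and records these two aggregates. Does the record determine the firms?

Earlier identification results use richer data or recover less. Bresnahan [5] and Lau [12], whose characterization was corrected by Matsumura and Otani [13], use aggregate data and rotations of demand. They obtain a conduct parameter and a single marginal cost function for the whole industry. Carvajal, Deb, Fenske and Quah [6] and Aryal and Zincenko [1] treat heterogeneous Cournot firms but observe the production of each. In exchange economies, individuals can be recovered from equilibrium prices by varying their endowments [7]. That route is closed here, because endowments do not affect CNW productions [14, Remark 3]. Bergstrom and Varian [2] even observed that constant marginal costs influence an interior Cournot aggregate only through their sum.

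We take Cournot conduct as given and show that such a loss of information is exceptional. At an interior equilibrium with distinct productions, the amount of the resource and a unit tax determine a smooth market with generic costs (Theorem 1). The theorem needs two features of the model in [14]: curved demand and different marginal technologies. Neither can simply be omitted (Proposition 2). With a third instrument we obtain an explicit criterion (Theorem 2), which covers the five-firm test market of [14]. To our knowledge, no nonparametric recovery of individual Cournot firms from such aggregate data was known.

The tools come from the geometry of webs. Lemma 4 is a version with variable coefficients of the classical bound on the rank of a web, which goes back to Abel and Bol, see [15]. The foliations in our problem are themselves unknown, and we deal with this by applying field derivations to Taylor series. Steps 1 and 2 in the proof of Theorem 2 adapt the power sum method behind the converse of Abel's theorem [9, 16]. Henkin and Michel [10] study the related question of decomposing sums of holomorphic solutions of the Burgers equation.

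Section 2 states the problem. Sections 3 and 4 treat two and three instruments, and Section 5 gives examples. The algebraic part of Theorem 1 is proved in the Appendix.

Throughout, "smooth" means $C^\infty$, and $J(u,z)$ is the Jacobian determinant of two functions of two variables. In Section 4 we use the following theorems of Kronecker and Fatou, see [3].

**Proposition 1**

*(i) A power series $\sum\rho_kz^k$ over a field is rational if and only if the Hankel matrix $(\rho_{j+k})$ has finite rank. For a quotient of polynomials of degree at most $r$, this rank is at most $r+1$.*

*(ii) Let $\mathcal A$ be a principal ideal domain with fraction field $K$. If $\rho\in\mathcal A[[z]]$ equals $N/\tilde N$ with coprime $N,\tilde N\in K[z]$ and $\tilde N(0)=1$, then $N,\tilde N\in\mathcal A[z]$.*

## 2 Problem formulation

A *market* consists of $m$ firms with production intervals $A_i=[a_i,b_i]\subset\mathbb R_+$, costs $c_i$, technologies $q_i$ and endowments $e_i$. The authority has three instruments: the amount $\Xi$ of the resource, a unit tax $t$, and an ad valorem tax which multiplies the price received by $\alpha>0$. Subsidies are allowed. Given the resource price $\pi$ and the productions of its rivals, the $i$th firm solves

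$$
\begin{array}{ll}\text{minimize}& c_i(y_i)+\pi x_i-(\alpha p(T)-t)\,y_i\\ \text{subject to}& y_i\in A_i,\quad q_i(y_i)\le x_i+e_i,\end{array}\tag{1}
$$

where $T=\sum_k y_k$ and $p$ is the inverse demand. We impose the following assumptions.

- **A1:** $p$ is convex and $C^2$ on $(0,\infty)$, $p'<0$, and $Tp(T)$ is concave.
- **A2:** $c_i$ and $q_i$ are convex and continuous on $A_i$. On $\operatorname{int}A_i$ they are $C^2$, with $q_i'>0$.

These follow from the assumptions of [14], and they also admit affine demand. All markets below have the same $p$. A market is *smooth* if $p$ is smooth and all $c_i,q_i$ are smooth on $\operatorname{int}A_i$.

A *CNW equilibrium* is a triple $(\pi,y,x)$ which solves all problems (1) and satisfies $0\le\pi\perp\Xi-\sum_i(e_i+x_i)\ge0$. We call it *interior* if $\pi>0$ and $y_i\in\operatorname{int}A_i$ for all $i$. The problems (1) are convex, so interior equilibria are characterized by $x_i=q_i(y_i)-e_i$ and

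$$
c_i'(y_i)+\pi q_i'(y_i)+\tau y_i=P\quad(i=1,\dots,m),\qquad \sum_i q_i(y_i)=\Xi,\tag{2}
$$

where $P=\alpha p(T)-t$ and $\tau=-\alpha p'(T)$.

The *response set* $\mathcal R$ consists of all tuples $(\Xi,t,\alpha,\pi,T)$ arising from interior equilibria. We fix a reference point $\bar r=(\bar\Xi,0,1,\bar\pi,\bar T)\in\mathcal R$, with productions $\bar y_i$. Objects belonging to a second market carry a tilde.

**Definition 1** Two markets are *3-equivalent* if their response sets agree near $\bar r$. They are *2-equivalent* if this holds within the slice $\{\alpha=1\}$, and *1-equivalent* if it holds within the slice $\{t=0,\ \alpha=1\}$.

**Definition 2** Two markets *coincide locally* if $\tilde m=m$ and, after renumbering, their reference productions agree and $\tilde c_i'=c_i'$, $\tilde q_i'=q_i'$ near $\bar y_i$ for all $i$.

*Remark 1* One cannot hope to recover more. System (2) is unchanged if we add constants to the $c_i$, or constants with sum zero to the $q_i$.

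Put $w=(P,\tau,\pi)$, and let $\bar w$ be its reference value. Observe that $w$ can be computed from the observed tuple. The left-hand side of the $i$th equation in (2) has the $y_i$-derivative

$$D_i=c_i''+\pi q_i''+\tau>0.$$

For $w$ near $\bar w$ this equation therefore has a unique solution $y_i=\sigma_i(w)>0$. The function $\sigma_i$ is $C^1$, and

$$
\partial_P\sigma_i=\frac1{D_i},\qquad \partial_\tau\sigma_i=-\frac{\sigma_i}{D_i},\qquad \partial_\pi\sigma_i=-\frac{q_i'(\sigma_i)}{D_i}.\tag{3}
$$

Define $Y=\sum_i\sigma_i$ and $Q=\sum_iq_i\circ\sigma_i$.

**Lemma 1** *Near $\bar r$, the set $\mathcal R$ is given by $Y(w)=T$ and $Q(w)=\Xi$. It is there the graph of a $C^1$ mapping $(t,\alpha,T)\mapsto(\pi,\Xi)$. Two markets are 3-equivalent if and only if $Y=\tilde Y$ and $Q=\tilde Q$ near $\bar w$.*

*Proof* The first claim restates (2). The second follows from $\partial_\pi Y<0$ and the implicit function theorem. The third holds because $(\Xi,t,\alpha,\pi,T)\mapsto(\Xi,w,T)$ is a local homeomorphism. ∎

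## 3 Recovery from two instruments

### 3.1 Generic costs

**Theorem 1** *Let $2\le m\le M$ and $n=(4M+1)^2+4$. Fix a smooth $p$, smooth technologies $q_i$, a price $\bar\pi>0$ and pairwise distinct productions $\bar y_i\in\operatorname{int}A_i$. Assume that $p''(\bar T)>0$ and that the numbers $q_i'(\bar y_i)$ are not all equal.*

*Then there is a nonzero polynomial $G_M$ in $mn$ variables with the following property. If a smooth market has these data and this reference equilibrium, and*

$$G_M\big(c_i^{(k)}(\bar y_i):\ 1\le i\le m,\ 2\le k\le n+1\big)\ne0,$$

*then it coincides locally with every 2-equivalent smooth market of at most $M$ firms.*

To prepare the proof, consider two 2-equivalent smooth markets, and number the firms of the second by $m+1,\dots,m+\tilde m$. Since $p''(\bar T)>0$, the relation $\tau=-p'(T)$ has a smooth local inverse $T=\Theta(\tau)$, with $\Theta'\neq0$. Since $\partial_PY>0$, the equation $Y(P,\tau,\pi)=\Theta(\tau)$ defines a smooth function $P=\Phi(\tau,\pi)$ on a disc $\Omega$ around $(\bar\tau,\bar\pi)$.

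By Lemma 1, both markets have the same $\Phi$. The productions $u_k(\tau,\pi)=\sigma_k(\Phi,\tau,\pi)$ thus satisfy

$$
c_k'(u_k)+\pi q_k'(u_k)+\tau u_k=\Phi\quad\text{for all }k,\qquad \sum_{k\le m}u_k=\sum_{k>m}u_k=\Theta(\tau).\tag{4}
$$

Differentiation gives

$$
D_k\nabla u_k=\big(\Phi_\tau-u_k,\ \Phi_\pi-q_k'(u_k)\big).\tag{5}
$$

Put $v_k=(\Phi_\pi-q_k'(u_k),\ u_k-\Phi_\tau)$ and $\kappa_k=\langle v_k,\nabla^2\Phi\,v_k\rangle$. When $\kappa_k\ne0$, a firm can be recognized by the level curves of its production.

**Lemma 2** *Let $\kappa_i\neq0$ on a nonempty open set $U\subset\Omega$.*

*(i) $\nabla u_i\ne0$ on $U$, and neither $J(u_i,\tau)$ nor $J(u_i,\pi)$ vanishes identically on $U$.*

*(ii) If $J(u_i,u_k)\equiv0$ on $U$, then $u_k=u_i$ and $q_k'(u_k)=q_i'(u_i)$ on $U$.*

*Proof* We have $v_i\ne0$. By (5), $\nabla u_i\neq0$ and the level curves of $u_i$ are tangent to $v_i$. No arc of such a curve is a segment. Indeed, by (4), $\Phi$ would be affine on that segment, which gives $\kappa_i=0$.

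If $J(u_i,z)\equiv0$, then $z$ is constant on these arcs. This excludes $z=\tau$ and $z=\pi$, and proves (i). For $z=u_k$, subtracting two equations in (4) gives

$$\tau\,(u_k-u_i)+\pi\,\big(q_k'(u_k)-q_i'(u_i)\big)+c_k'(u_k)-c_i'(u_i)=0.$$

On each arc this is an affine equation in $(\tau,\pi)$ with constant coefficients. The arc lies in no line, so the coefficients vanish. ∎

The main step concerns a firm whose level curves are transversal to all the others. Its cost must solve a differential equation which depends neither on the demand, nor on the technologies, nor on the other firms.

**Lemma 3** *There is a nonzero polynomial $F_M$ in $n=(4M+1)^2+4$ variables, depending only on $M$, with the following property. Let (4) hold with $m,\tilde m\le M$. At every point where $J(u_1,z)\ne0$ for all $z\in\{\tau,\pi,u_2,\dots,u_{m+\tilde m}\}$, one has*

$$F_M\big(c_1''(u_1),\dots,c_1^{(n+1)}(u_1)\big)=0.$$

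The proof is given in the Appendix.

*Proof of Theorem 1.*

*Step 1: construction of $G_M$.* In this step, all quantities are evaluated at the reference point and all sums run over $k\le m$. Put $B=\sum_k1/D_k$. From (4) and (5),

$$\Phi_\tau=\frac1B\Big(\Theta'+\sum_k\frac{\bar y_k}{D_k}\Big),\qquad \Phi_\pi=\frac1B\sum_k\frac{q_k'}{D_k}.$$

Hence $v_i$ and all $\nabla u_k$ are rational functions of the numbers $c_k''(\bar y_k)$.

Differentiate the $k$th equation of (4) twice in the fixed direction $v=v_i=(v^\tau,v^\pi)$, divide by $D_k$, and sum over $k$. This yields

$$
B\kappa_i=\Theta''(v^\tau)^2+\sum_k\frac{(c_k'''+\bar\pi q_k''')(\partial_vu_k)^2+2(v^\tau+v^\pi q_k'')\,\partial_vu_k}{D_k}.\tag{6}
$$

Thus $\kappa_i$, multiplied by suitable powers of the positive numbers $B$ and $D_k$, is a polynomial $K_i$ in the second and third derivatives of the costs.

This polynomial is nonzero. Indeed,

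$$\sum_k\partial_vu_k=\Theta'v^\tau=\frac{\Theta'}{B}\sum_k\frac{q_k'-q_i'}{D_k}.$$

The $q_k'$ are not all equal, so the right-hand side is nonzero for suitable positive values of the $c_k''$. For these values some $\partial_vu_k$ is nonzero, and (6) is a nonconstant function of $c_k'''$. We set

$$G_M=\prod_{i=1}^m\Big[K_i\cdot F_M\big(c_i''(\bar y_i),\dots,c_i^{(n+1)}(\bar y_i)\big)\Big].$$

*Step 2: every firm reappears in the second market.* Let $G_M\ne0$. Shrink $\Omega$ so that at each of its points the values $u_1,\dots,u_m$ are distinct and

$$\kappa_i\ne0,\qquad F_M\big(c_i''(u_i),\dots,c_i^{(n+1)}(u_i)\big)\ne0\qquad(i\le m).$$

Suppose that at some point one of these values, say $u_1$, differs from all $u_k$ with $k>m$. Then $u_1$ differs from all other $u_k$ on a nonempty open set $U$. By Lemma 2, each Jacobian in Lemma 3 is nonzero on an open dense subset of $U$. At a common point of these finitely many subsets, Lemma 3 contradicts the choice of $\Omega$.

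*Step 3: conclusion.* At each point of $\Omega$, the distinct numbers $u_1,\dots,u_m$ occur among the positive numbers $u_{m+1},\dots,u_{m+\tilde m}$. The two lists have the same sum, so $\tilde m=m$ and the lists differ by a permutation. By continuity, the permutation is constant on $\Omega$, and we may assume $u_{m+i}=u_i$.

Lemma 2(ii) and (4) now show that the marginal technologies and marginal costs of firms $i$ and $m+i$ agree on $u_i(\Omega)$. This set is a neighborhood of $\bar y_i$, since $\nabla u_i\ne0$. ∎

The bound on the number of firms can be removed. Fix data as in Theorem 1. Let $\mathcal C\subset\prod_iC^\infty(A_i)$ consist of the cost tuples with all $c_i''>0$ for which $(\bar\pi,\bar y)$ satisfies (2) with $t=0$, $\alpha=1$. It is an open subset of a closed affine subspace of a Fréchet space, hence a Baire space.

**Corollary 1** *Under the assumptions of Theorem 1, there is a dense $G_\delta$ subset of $\mathcal C$ on which the market coincides locally with every 2-equivalent smooth market, whatever its number of firms.*

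*Proof* The set $\{G_M\ne0\}$ is open in $\mathcal C$. It is dense, since we may add small polynomials $\sum_{k=2}^{n+1}\varepsilon_{ik}(y-\bar y_i)^k$ to the costs. Intersect these sets over all $M\ge m$. ∎

### 3.2 The role of the assumptions

For $t=0$ and $\alpha=1$, Lemma 1 expresses the productions as $C^1$ functions $y_k(T)$. We call firm $k$ *responsive* if $y_k'(\bar T)\neq0$.

**Proposition 2** *Let $m\ge2$ and $c_k''(\bar y_k)>0$ for $k=1,2$. There is a market with $m$ firms which does not coincide locally with the given one and is*

*(i) 1-equivalent to it, if firms 1 and 2 are responsive;*

*(ii) 2-equivalent to it, if $p$ is affine;*

*(iii) 2-equivalent to it, if firms 1 and 2 are responsive and $q_i(y)=\lambda y$ for all $i$.*

*The new market is smooth if the given one is.*

*Proof* In each case there are $C^1$ functions $\tau_1,\tau_2$ such that $\tau=\tau_k(y_k)$ on the relevant slice of $\mathcal R$ near $\bar r$. In (i) we invert $y_k(T)$. In (ii), $\tau$ is constant. In (iii), each $\sigma_k$ depends only on $(P-\lambda\pi,\tau)$, and $Y$ is strictly increasing in the first argument. So $T$ determines both arguments, the functions $y_k(T)$ do not depend on $t$, and we argue as in (i).

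Put $\varepsilon_1=\varepsilon$ and $\varepsilon_2=-\varepsilon$. For $k=1,2$, define on a short interval around $\bar y_k+\varepsilon_k$

$$\tilde c_k'(y)=c_k'(y-\varepsilon_k)-\varepsilon_k\tau_k(y-\varepsilon_k),\qquad \tilde q_k(y)=q_k(y-\varepsilon_k).$$

Leave the other firms unchanged. For small $\varepsilon$ the new costs are convex.

On the slice, the productions $y_k+\varepsilon_k$ satisfy (2) for the new firms with the same $w$, $T$ and $\Xi$. Thus, near $\bar r$, the slice of $\mathcal R$ is contained in that of $\tilde{\mathcal R}$. By Lemma 1 both are graphs over the same variables, so they agree.

Finally, the sum of the squared reference productions changes by $2\varepsilon(\bar y_1-\bar y_2)+2\varepsilon^2$. This is nonzero for small $\varepsilon\ne0$. ∎

## 4 Recovery from three instruments

In this section only A1 and A2 are standing assumptions. Let $\psi_i=c_i'+\bar\pi q_i'$ be the marginal cost of firm $i$ including the cost of the resource.

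**Definition 3** A set $I$ of $d\ge2$ firms is an *algebraic family* if there is a nonzero real polynomial $H(y,v)$ of degree at most $d$ such that, for each $i\in I$, $H(y,\psi_i(y))=0$ for all $y$ near $\bar y_i$.

**Theorem 2** *Assume that the $\bar y_i$ are pairwise distinct and that the market contains no algebraic family. Then it coincides locally with every market for which $\tilde Y=Y$ near $\bar w$. In particular, it coincides locally with every 3-equivalent market.*

*Proof* We work on a neighborhood $E\times E'$ of $\bar w$, where $E$ is an open interval around $\bar P$. We take it so small that $Y=\tilde Y$ and $\sigma_1,\dots,\sigma_m$ are distinct there.

*Step 1: power sums.* Put $s_k=\sum_i\sigma_i^k-\sum_j\tilde\sigma_j^k$. Then $s_1=0$, and (3) gives

$$\partial_Ps_{k+1}=-\frac{k+1}{k}\,\partial_\tau s_k.$$

Suppose that $s_k$ is a polynomial in $P$ of degree at most $k$ for each $(\tau,\pi)$. Then so is $\partial_\tau s_k$, being a pointwise limit of such polynomials. By induction, every $s_k$ is a polynomial in $P$ of degree at most $k$.

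*Step 2: cancellation of common firms.* Fix $(\tau,\pi)$ and expand

$$\rho(z)=\frac{\prod_i(1-z\sigma_i)}{\prod_j(1-z\tilde\sigma_j)}=\exp\Big(-\sum_{k\ge1}\frac{s_kz^k}{k}\Big)=\sum_{k\ge0}\rho_k(P)z^k.$$

Each $\rho_k$ is a polynomial of degree at most $k$. By Proposition 1(i), the Hankel minors of order greater than $m+\tilde m+1$ vanish on $E$, hence identically. Therefore $\rho=N/\tilde N$ with coprime $N,\tilde N\in\mathbb R(P)[z]$ whose constant terms equal 1.

Apply Proposition 1(ii) to $\rho(z)$ over $\mathbb R[P]$, and to $\rho(z/P)$ over $\mathbb R[1/P]$. It follows that the coefficients of $z^k$ in $N$ and $\tilde N$ are polynomials in $P$ of degree at most $k$. For every $P\in E$,

$$
N(z,P)\prod_j(1-z\tilde\sigma_j)=\tilde N(z,P)\prod_i(1-z\sigma_i).\tag{7}
$$

For all but finitely many $P$, the polynomials $N(\cdot,P)$ and $\tilde N(\cdot,P)$ are coprime. For these $P$, (7) implies

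$$
N(z,P)=\prod_{i\in I}(1-z\sigma_i)\tag{8}
$$

with some, possibly empty, set $I$.

The subsets of $E$ on which (8) holds for the various $I$ are closed and pairwise disjoint. Their union is dense and closed, so it equals $E$. By connectedness, one set $I=I(\tau,\pi)$ serves for all $P\in E$. If $\sigma_i$ differs from all $\tilde\sigma_j$ at some $P$, then the choice $z=1/\sigma_i$ in (7) shows that $i\in I(\tau,\pi)$.

*Step 3: at most one firm is left over.* We claim that $|I(\tau,\pi)|\le1$ near $(\bar\tau,\bar\pi)$. Otherwise one set $I$ of size $d\ge2$ occurs along a sequence converging to $(\bar\tau,\bar\pi)$.

Let $\chi_k(P)$ be the $k$th elementary symmetric function of the numbers $\sigma_i(P,\bar\tau,\bar\pi)$, $i\in I$. Passing to the limit in (8), we see that $\chi_k$ is a polynomial of degree at most $k$. Then

$$H(y,v)=\sum_{k=0}^d(-1)^k\chi_k(v+\bar\tau y)\,y^{d-k}$$

is a nonzero polynomial of degree at most $d$. It vanishes at $(y,\psi_i(y))$ for $i\in I$ and $y$ near $\bar y_i$, because $y=\sigma_i(\psi_i(y)+\bar\tau y,\bar\tau,\bar\pi)$. So $I$ is an algebraic family, contrary to the assumption. We shrink $E'$ accordingly.

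*Step 4: no firm is left over.* Suppose that, say, $\sigma_1$ differs from all $\tilde\sigma_j$ at some point, hence on an open set. On this set each of $\sigma_2,\dots,\sigma_m$ equals some $\tilde\sigma_j$, by Steps 2 and 3. There are finitely many possible matchings, all injective, and each holds on a relatively closed subset. One of them therefore holds on a nonempty open subset.

On that subset $Y=\tilde Y$ reads $\sigma_1=\sum_{j\in I'}\tilde\sigma_j$. Here $I'$ is nonempty and $0<\tilde\sigma_j<\sigma_1$ for $j\in I'$. Applying $\partial_\tau+\sigma_1\partial_P$ and using (3), we obtain the contradiction

$$0=\sum_{j\in I'}\frac{\sigma_1-\tilde\sigma_j}{\tilde D_j}>0.$$

As in Step 3 of the proof of Theorem 1, it follows that $\tilde m=m$ and, after renumbering, $\tilde\sigma_i=\sigma_i$ near $\bar w$. Finally, (3) gives $q_i'(\sigma_i)=-\partial_\pi\sigma_i/\partial_P\sigma_i$, and (2) then gives $c_i'$. ∎

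Algebraic families are a real obstruction.

**Proposition 3** *Let the $\bar y_i$ be pairwise distinct. Let $I$ be an algebraic family such that $c_i''(\bar y_i)>0$ and $q_i(y)=\lambda y$ for all $i\in I$. Then some 3-equivalent market with $m$ firms does not coincide locally with the given one.*

*Proof* Each of the $d$ arcs in Definition 3 meets the line $v+\bar\tau y=\bar P$ in exactly one point. We may therefore divide out any factor $v+\bar\tau y-\bar P$ of $H$. Then $H(y,\bar P-\bar\tau y)$ is a nonzero polynomial with the $d$ distinct roots $\bar y_i$, $i\in I$. So it has degree $d$ and these roots are simple. Together with $H_y+\psi_i'H_v=0$, this shows that $H_v(\bar y_i,\psi_i(\bar y_i))\ne0$.

For small $\varepsilon$, the equation $H(y,v)=\varepsilon$ thus defines increasing analytic functions $v=\psi_i^\varepsilon(y)$ near $\bar y_i$, with $\psi_i^0=\psi_i$. For $i\in I$, replace $c_i'$ by $\psi_i^\varepsilon-\bar\pi\lambda$ on a short interval around $\bar y_i$.

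For $w$ near $\bar w$, the productions of these firms are the $d$ roots of

$$H\big(y,\ P-(\pi-\bar\pi)\lambda-\tau y\big)=\varepsilon.$$

Since $d\ge2$, their sum does not depend on $\varepsilon$. Hence $Y$ and $Q$ are unchanged, while the reference productions move when $\varepsilon\ne0$. ∎

For markets with distinct productions, positive $c_i''(\bar y_i)$ and a common linear technology, the condition of Theorem 2 is therefore necessary and sufficient.

Theorem 2 also yields a class of markets within which no tax is needed. Call a market *semialgebraic* if each $c_i'$ and $q_i'$ is analytic and semialgebraic near $\bar y_i$. Polynomial costs and technologies of arbitrary degree are examples.

**Corollary 2** *Assume that no nonzero real polynomial vanishes at $(T,p(T),p'(T))$ for all $T$ near $\bar T$. Then a semialgebraic market satisfying the assumptions of Theorem 2 coincides locally with every 1-equivalent semialgebraic market.*

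*Proof* The functions $Y$ and $\tilde Y$ are analytic and semialgebraic on a box around $\bar w$. Suppose they are not identical. Then the set $\{Y=\tilde Y\}$ has dimension at most 2. So has its image under $w\mapsto(Y(w),P,-\tau)$, which consequently lies in the zero set of a nonzero polynomial [4, Section 2.8]. By Lemma 1, this image contains $(T,p(T),p'(T))$ for all $T$ near $\bar T$, a contradiction. Hence $Y=\tilde Y$, and Theorem 2 applies. ∎

## 5 Examples

*Example 1* Consider case A of the five-firm market in [14, Section 5]. The equilibrium reported there is interior, with $\bar\pi=6.375$ and productions

$$6.651,\quad 14.018,\quad 18.600,\quad 21.347,\quad 23.988.$$

Up to additive constants, $\psi_i(y)=(y/5)^{r_i}$ with $r=(5/6,\ 10/11,\ 1,\ 10/9,\ 5/4)$. These arcs lie on irreducible curves of degrees $6,11,1,10,5$. A nonzero polynomial vanishing on two of them has degree at least 6, so there is no algebraic family. By Theorem 2, the aggregate response to three instruments determines this market locally among all markets, with any number of firms.

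*Example 2* Let two firms have the same linear technology, with $\psi_1(y)=y$ and $\psi_2(y)=2y$ near their reference productions. They form an algebraic family with $H=(v-y)(v-2y)$. For small $\varepsilon$, no local experiment with the three instruments distinguishes them from the pair

$$\psi^\varepsilon_{1,2}(y)=\tfrac12\big(3y\mp\sqrt{y^2+4\varepsilon}\,\big).$$

*Example 3* Let $p(T)=T^{-a}+T^{-b}$, where $a,b\in(0,1)$ and $1,a,b$ are linearly independent over $\mathbb Q$. Then A1 holds. The functions $T,T^{-a},T^{-b}$ are algebraically independent and generate the same field as $T,p,p'$. So this demand satisfies the assumption of Corollary 2.

*Remark 2* Our results are uniqueness statements and give no error estimates for noisy observations. The polynomial $F_M$ is obtained nonconstructively. In particular, Theorem 1 does not decide whether two instruments suffice for the specific market of Example 1.

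## Appendix: Proof of Lemma 3

Let $K$ be a field of characteristic zero, let $\mathcal O=K[[\xi,\eta]]$, and let $\mathbb F$ be the fraction field of $\mathcal O$. The elements of $\mathbb F$ annihilated by both $\partial_\xi$ and $\partial_\eta$ are those of $K$, as the inclusion $\mathbb F\subset K((\xi))((\eta))$ shows. For $h\in K[[s]]$ and $z\in\mathcal O$ we write $h\langle z\rangle=h(z-z(0))$.

**Lemma 4** *Let $d\ge2$, let $z_1,\dots,z_d\in\mathcal O$ be nonconstant, and let $\omega_1,\dots,\omega_d\in\mathcal O$. Divide the indices into classes $C$ according to the relation $J(z_\mu,z_\nu)=0$. Consider the tuples $(S_C)$ satisfying*

$$S_C=\sum_{\nu\in C}\omega_\nu\,h_\nu\langle z_\nu\rangle\ \text{ for some }h_\nu\in K[[s]],\qquad \sum_CS_C=0.$$

*They form a $K$-vector space of dimension at most $d^2$.*

*Proof* For each class $C$ choose one of its series $z$, and put $X_C=z_\eta\partial_\xi-z_\xi\partial_\eta$ and $d_C=|C|$. The operators $X_C$ are nonzero and pairwise nonproportional over $\mathbb F$. Moreover, $X_C$ annihilates $h\langle z_\nu\rangle$ for all $h$ and all $\nu\in C$.

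There is a product $L_C$ of $d_C$ factors $X_C-\mu$, with $\mu\in\mathbb F$, which annihilates all $\omega_\nu$, $\nu\in C$. To build it, treat these indices one at a time. If the product built so far sends $\omega_\nu$ to $\omega$, multiply it on the left by $X_C-(X_C\omega)/\omega$, or by $X_C$ if $\omega=0$. It follows that $L_CS_C=0$.

Let $V$ be the vector of all partial derivatives of order at most $d-2$ of all $S_C$. We claim that each derivative of order $d-1$ of $S_C$ is an $\mathbb F$-linear combination of the entries of $V$, with coefficients independent of the tuple.

Regard principal symbols as binary forms over $\mathbb F$. The forms $X_C^{d_C}$ and $Z_C=\prod_{C'\ne C}X_{C'}^{d_{C'}}$ are coprime and their degrees add up to $d$. Hence every form of degree $d-1$ can be written as $U_1X_C^{d_C}+U_2Z_C$. Modulo entries of $V$, the first term annihilates $S_C$, because $L_CS_C=0$. In the same sense the second term annihilates every $S_{C'}$ with $C'\ne C$, and so also $S_C=-\sum_{C'\ne C}S_{C'}$. This proves the claim.

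Thus $\partial_\xi V=M_1V$ and $\partial_\eta V=M_2V$ with fixed matrices over $\mathbb F$. Solutions of this system which are independent over $K$ are independent over $\mathbb F$. Otherwise, take a shortest relation $\sum\lambda_jV_j=0$, normalized so that one coefficient is 1. Differentiating gives shorter relations, so all $\lambda_j$ lie in $K$, a contradiction.

Finally, $V$ satisfies the $\mathbb F$-linear equations $\partial^\beta L_CS_C=0$ for $|\beta|\le d-2-d_C$. Their principal symbols show that they are independent and leave at most $d_C$ free derivatives of $S_C$ in each order. So all vectors $V$ lie in one $\mathbb F$-space of dimension at most $(d-1)\sum_Cd_C\le d^2$. ∎

*Proof of Lemma 3.* Fix $m,\tilde m\le M$, and put $\ell=m+\tilde m$ and $d=2\ell+1$. Then $n\ge d^2+4$.

A *formal solution over $K$* consists of elements $\tau_0,\pi_0\in K$, series $\Phi,u_1,\dots,u_\ell\in\mathcal O$, and series $f_k,g_k,\vartheta\in K[[s]]$, subject to two requirements. First, with $\tau=\tau_0+\xi$ and $\pi=\pi_0+\eta$,

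$$
f_k\langle u_k\rangle+\pi g_k\langle u_k\rangle+\tau u_k=\Phi\quad(k\le\ell),\qquad\sum_{k\le m}u_k=\sum_{k>m}u_k=\vartheta\langle\tau\rangle.\tag{9}
$$

Second, the series

$$D_k=f_k'\langle u_k\rangle+\pi g_k'\langle u_k\rangle+\tau,\qquad B=\sum_{k\le m}\frac1{D_k},\qquad \tilde B=\sum_{k>m}\frac1{D_k},$$

and $J(u_1,z)$ for $z\in\{\tau,\pi,u_2,\dots,u_\ell\}$, are all units of $\mathcal O$.

Denote by $\gamma_1,\dots,\gamma_n$ the coefficients of $s,\dots,s^n$ in $f_1$. At a point as in Lemma 3, Taylor expansion of (4) gives a formal solution over $\mathbb R$ with $\gamma_j=c_1^{(j+1)}(u_1)/j!$.

*Step 1: in every formal solution, $\gamma_1,\dots,\gamma_n$ are algebraically dependent over $\mathbb Q$.*

Suppose they are independent. Since the characteristic is zero, there are derivations $\delta_1,\dots,\delta_n$ of $K$ with $\delta_j\gamma_j=1$ and $\delta_j\gamma_k=0$ for $k\ne j$ [11, Chapter VIII, §5]. Within their $K$-span, the conditions

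$$\delta\tau_0=\delta\pi_0=\delta(u_1(0))=0$$

define a subspace $\Delta$ of dimension at least $n-3>d^2$.

Let $\delta\in\Delta$ act on power series coefficientwise. Then $\delta\tau=\delta\pi=0$, and the Leibniz rule gives

$$\delta(h\langle z\rangle)=h'\langle z\rangle\,\delta z+\big(\delta h-\delta(z(0))\,h'\big)\langle z\rangle.$$

Applying $\delta$ to (9), we obtain

$$D_k\,\delta u_k+\varphi_k=\delta\Phi,\qquad \sum_{k\le m}\delta u_k=\sum_{k>m}\delta u_k=(\delta\vartheta)\langle\tau\rangle.$$

Here $\varphi_k=\hat f_k\langle u_k\rangle+\pi\hat g_k\langle u_k\rangle$ for certain $\hat f_k,\hat g_k\in K[[s]]$, with $\hat f_1=\delta f_1$ and $\hat g_1=\delta g_1$. Each of the two markets thus gives a formula for $\delta\Phi$. Equating the two formulas yields

$$
\sum_{k\le m}\frac{\varphi_k}{BD_k}-\sum_{k>m}\frac{\varphi_k}{\tilde BD_k}+\Big(\frac1B-\frac1{\tilde B}\Big)(\delta\vartheta)\langle\tau\rangle=0.
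$$

This is a relation with $d$ terms as in Lemma 4, and its series $\omega_\nu,z_\nu$ do not depend on $\delta$. By the conditions on the Jacobians, all $z_\nu$ are nonconstant and the two terms containing $u_1$ form a class by themselves. Hence $\varphi_1$ lies in a fixed $K$-space of dimension at most $d^2$.

On the other hand, the $K$-linear mapping $\delta\mapsto\varphi_1$ is injective on $\Delta$. Indeed, $J(u_1,\pi)$ is a unit, so $u_1-u_1(0)$ and $\eta$ are formal coordinates. Therefore $\varphi_1=0$ forces $\delta g_1=\delta f_1=0$. In particular $\delta\gamma_j=0$ for all $j$, and so $\delta=0$. This contradicts $\dim\Delta>d^2$.

*Step 2: one polynomial serves for all formal solutions.*

Treat $\tau_0$, $\pi_0$ and all coefficients of the series in (9) as indeterminates over $\mathbb Q$. Then (9) is a countable system of polynomial equations. After clearing denominators, the unit conditions say that one further polynomial $W$ is nonzero. Adjoin an indeterminate $\zeta$, and let $\mathfrak a$ be the ideal generated by the equations (9) and by $\zeta W-1$.

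Suppose that $\mathfrak a$ is disjoint from the multiplicative set $\mathbb Q[\gamma_1,\dots,\gamma_n]\setminus\{0\}$. Then some prime ideal containing $\mathfrak a$ is also disjoint from this set. The fraction field of the quotient by that prime ideal has characteristic zero. It carries a formal solution with algebraically independent $\gamma_1,\dots,\gamma_n$, contrary to Step 1.

Hence $\mathfrak a$ contains a nonzero polynomial in $\gamma_1,\dots,\gamma_n$. It vanishes at every formal solution over $\mathbb R$ and depends only on $m$, $\tilde m$ and $n$. Rescaling its variables by the factorials and taking the product over all $m,\tilde m\le M$ gives $F_M$. ∎
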